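\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=22.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TMC}{\operatorname{TMC}}
\newcommand{\LEX}{\operatorname{LEX}}
\newcommand{\age}{\operatorname{age}}

\title{Polynomial-time approximation algorithms for identical parallel
machine scheduling with Monge assignment costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-preemptive scheduling on an arbitrary number of identical
parallel machines when the assignment costs $c_{ij}$ form a Monge matrix.
The costs need not be related to the processing times, and different jobs
may rank the machines differently. Given a fixed $\varepsilon\in(0,1]$ and
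a deadline $T$ that some schedule meets, we compute in deterministic
polynomial time a schedule that finishes by $(1+\varepsilon)T$ and costs no
more than the cheapest schedule finishing by $T$. For Monge costs, this
yields a polynomial-time approximation scheme (PTAS) for the makespan under
a strict budget, and a $(1+\varepsilon,1)$-approximation for minimizing
makespan and total cost lexicographically. The results cover
$c_{ij}=s_i+a_iw_j+b_j$ with arbitrary per-job machine charges $s_i$. For
these costs, Li (2026) obtained the same guarantees in polynomial time
without the charges and in quasi-polynomial time with them. In particular,
we answer the question of Li and Ou (2024) whether the budget problem with
$c_{ij}=s_i+l_ip_j$ has a PTAS. If a second product term is allowed in the
costs, the budget problem has no PTAS unless $\mathrm P=\mathrm{NP}$.

\vspace{2mm}\noindent\textbf{Keywords:} Scheduling; Identical parallel
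machines; Assignment costs; Monge matrices; Approximation schemes
\end{abstract}

\section{Introduction}

When equally fast machines charge different prices, a schedule is judged by
both its length and its cost. For arbitrary prices the two criteria cannot
be reconciled with arbitrary accuracy, since a high price can forbid an
assignment. It is therefore natural to ask which cost structures allow the
optimal cost to be attained with a makespan loss of only $1+\varepsilon$.

\citet{Li2026a} recently showed that this can be done in polynomial time for
$c_{ij}=a_iw_j+b_j$. All jobs then agree on the order of the machines, and
the algorithm relies on this agreement to place the small jobs greedily.
The agreement is lost if machine $M_i$ also charges an amount $s_i$ for
every job it receives. For that model the same paper gives a
quasi-polynomial algorithm and leaves polynomial time open, even when $w_j$
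is the processing time of job $j$.

We obtain polynomial time for every cost matrix with the \emph{Monge
property}
\begin{equation}
 c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}\qquad\text{for all }i<i',\ j<j'.
 \label{eq:monge}
\end{equation}
The costs $s_i+a_iw_j+b_j$ satisfy \eqref{eq:monge} once the machines and
jobs are sorted, whatever the values $s_i$ are. See \citet{Burkard1996} for
a survey of Monge matrices.

\subsection{Problem definition}

An instance $I$ has identical machines $M_1,\ldots,M_m$, jobs $1,\ldots,n$
with rational processing times $p_j>0$, and rational costs $c_{ij}\ge0$.
The number $m$ belongs to the input. We speak of \emph{Monge costs} if the
given numbering satisfies \eqref{eq:monge}. A schedule places each job on
one machine without preemption. Its makespan $C_{\max}$ is the largest
machine load, and its total machine assignment cost $\TMC$ is the sum of
the costs of the chosen pairs.

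We use the three problems and the notation of \citet{Li2026a}. An
$(\alpha,\beta)$-approximation algorithm has the following meaning.
\begin{itemize}
\item For $P|C_{\max}\le T|\TMC$, let $Z^*(T)$ be the least cost of a
schedule meeting the deadline $T$. If such a schedule exists, the output
has makespan at most $\alpha T$ and cost at most $\beta Z^*(T)$.
\item For $P|\TMC\le\widehat U|C_{\max}$, let $C^*(\widehat U)$ be the
least makespan of a schedule within the budget $\widehat U$. If such a
schedule exists, the output has cost at most $\alpha\widehat U$ and
makespan at most $\beta C^*(\widehat U)$.
\item For $\LEX(C_{\max},\TMC)$, let $C^*$ be the least makespan of any
schedule. The output has makespan at most $\alpha C^*$ and cost at most
$\beta Z^*(C^*)$.
\end{itemize}

\subsection{Related work}

\paragraph{General assignment costs.}
\citet{Shmoys1993} gave a $(2,1)$-approximation for the deadline problem,
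even on unrelated machines. \citet{Angel2001} reached $(1+\varepsilon,1)$
when $m$ is fixed. For unbounded $m$, the hardness of restricted assignment
\citep{Lenstra1990} excludes $(\alpha,1)$ with $\alpha<3/2$ unless
$\mathrm P=\mathrm{NP}$.

\paragraph{Costs proportional to processing times.}
For $c_{ij}=l_ip_j$, the budget problem received constant-factor algorithms
from \citet{Li2016} and \citet{Jiang2023}, and then a PTAS from
\citet{LiOu2024}. The last paper asks for PTASs for two extensions,
$c_{ij}=l_ic_j$ and $c_{ij}=s_i+l_ip_j$.

\paragraph{Lexicographic optimization.}
\citet{Leung2012} introduced the lexicographic problem, with costs given by
the sum, product, maximum or minimum of a machine parameter and a job
parameter. Constant makespan factors at optimal cost are due to
\citet{Lee2014} for sums and products and to \citet{Kononov2019} for sums.

\paragraph{Assignment restrictions.}
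Suppose that each job may use only an interval of machines. Makespan
minimization has a PTAS if the intervals are inclusion-free
\citep{Schwarz2010,Khodamoradi2016}. This case can be expressed with Monge
costs and budget zero by charging the distance to the permitted interval.
General intervals and restrictions by two resources admit no PTAS unless
$\mathrm P=\mathrm{NP}$; see \citet{Maack2022}.

\paragraph{Relation to the present work.}
The closest work is that of \citet{Li2026a}. Its main theorem is a
$(1+\varepsilon,1)$-approximation for the deadline problem with
$c_{ij}=a_iw_j+b_j$, in time
$O(n\log(n+1))+(1+m/\varepsilon)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$.
This settles the first question of \citet{LiOu2024}. For
$c_{ij}=s_i+a_iw_j$, its running time is
$m(n+1)^{O(\varepsilon^{-1}\log(2n/\varepsilon))}$, and the second question
is recorded as open. \citet[Section~1.2]{Li2026b} also reports schemes from
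2025 for three special cases of constant-rank costs; we know these only
through that summary.

We use dual approximation \citep{Hochbaum1987}, and we take from
\citet{Li2026a} the ordered treatment of large jobs and both searches over
the deadline. Keeping one best solution for each of polynomially many
constrained problems is familiar from approximate Pareto sets
\citep{Papadimitriou2000}. Our rule for combining two inequalities is an
instance of the approachability argument of \citet{Blackwell1956}, in the
form of regret matching \citep{Hart2000} with truncation at zero
\citep{Tammelin2014}.

\subsection{Our contributions}

For Monge costs and $0<\varepsilon\le1$, we give a deterministic
$(1+\varepsilon,1)$-approximation algorithm for $P|C_{\max}\le T|\TMC$ with
running time
\begin{equation}
 (n+1)^{O(\varepsilon^{-1}\log(2/\varepsilon))}\,|I|^{O(1)},
 \label{eq:time}
\end{equation}
where $|I|$ is the input length. For the same costs and within the same
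bound, we obtain a $(1,1+\varepsilon)$-approximation for the budget problem
and a $(1+\varepsilon,1)$-approximation for the lexicographic problem.
This extends the main guarantee of \citet{Li2026a} to all Monge costs,
removes the factor $\log n$ from the exponent for $s_i+a_iw_j$, and answers
the second question of \citet{LiOu2024}. For $a_iw_j+b_j$ itself, the
earlier algorithm remains faster.

The difficulty is that the small jobs form $\Theta(\log n)$ size classes
for fixed $\varepsilon$. A dynamic program of polynomial size can spend
only a constant number of bits on the average class, yet it may lose
nothing in cost. We address this in three steps.

First, every small job is split among its own class and all larger classes,
in geometrically decreasing fractions. The relevant volumes then fall by at
most a factor of two from one class to the next, so their orders of
magnitude have a short joint description.

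Second, the dynamic program works on intervals of machines. It stores an
actual placement of large jobs for each briefly describable request for
room for small jobs. A class with much volume in the interval is requested
through approximate positions in its job list.

Third, the remaining classes need only receive enough volume. Rounding each
of these demands at every level of the recursion would accumulate too much
error. We instead combine them in pairs, repeatedly, into weighted
inequalities. An inequality representing $2^r$ classes needs a number of
additional bits that is only polynomial in $r$. Both the errors and the
description lengths then form convergent series.

Section~\ref{sec:prelim} recalls two tools, and Section~\ref{sec:deadline}
treats the deadline problem. Sections~\ref{sec:budget} and~\ref{sec:lex}
derive the other two algorithms. Section~\ref{sec:special} discusses
particular cost functions, including a hardness result for two product
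terms, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
We write $[k]=\{1,\ldots,k\}$ and $p_{\max}=\max_jp_j$. Logarithms have
base two, powers of two may have negative exponents, and all constants in
$O(\cdot)$ are absolute. An assignment is a map $\phi$ from a set of jobs
to $[m]$. A fractional assignment has $x_{ij}\ge0$ and $\sum_ix_{ij}=1$;
its load on $M_i$ is $\sum_jp_jx_{ij}$.

The \emph{cut} $k\in\{0,\ldots,m\}$ separates the first $k$ machines from
the others. For cuts $g\le h$, the \emph{interval} $(g,h]$ is the set
$\{g+1,\ldots,h\}$ of machines. Given nonnegative weights on a nonempty
interval, a \emph{median} is a machine with at most half of the total
weight strictly on either side.

\paragraph{Ordered assignments and rounding.}
The first lemma is the northwest corner rule of \citet{Hoffman1963}.

\begin{lemma}\label{lem:order}
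Let $(\rho_{ij})$ be a Monge matrix. Among nonnegative matrices $(x_{ij})$
with prescribed row and column sums, $\sum\rho_{ij}x_{ij}$ is minimized by
filling rows $1,\ldots,m$ in turn with the column amounts, taken in index
order.
\end{lemma}

\begin{proof}
Up to a constant, the objective is
$\sum_{k<m}\sum_j(\rho_{kj}-\rho_{k+1,j})\sum_{i\le k}x_{ij}$. For each $k$
the coefficient is non-decreasing in $j$. The stated rule therefore
minimizes the terms for all $k$ simultaneously.
\end{proof}

\begin{lemma}[\citealp{Shmoys1993}]\label{lem:st}
Given nonnegative costs and a fractional assignment of jobs with processing
times at most $p$, one can find in polynomial time an assignment of no
larger cost in which each load exceeds the fractional load by at most $p$.
\end{lemma}

\section{An approximation algorithm for
\texorpdfstring{$P|C_{\max}\le T|\TMC$}{the deadline problem}}
\label{sec:deadline}

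Fix Monge costs, a deadline $T$ and $0<\varepsilon\le1$. The deadline
cannot be met unless $p_{\max}\le T$ and $\sum_jp_j\le mT$, so we assume
both. Let $\delta$ be the largest power of two not exceeding
$\varepsilon/32$, and let $K$ be the smallest power of two with
$(1+\delta)^{K-1}\ge n+1$. Rescale time so that
$T=\delta^{-3}(2+2/\delta)^K$, and put
\[
 H=(1+9\delta)T,\qquad \Lambda=K\log(1/\delta).
\]
Then $K=O(\delta^{-1}\log(n+1))$ and $nT\le2^{O(\Lambda)}$.

Sections~\ref{sub:large}--\ref{sub:dp} describe what the algorithm
computes. The objects in Sections~\ref{sub:compare}--\ref{sub:construct}
depend on an optimal schedule and are used only in the analysis.
Section~\ref{sub:alg} assembles the result.

\subsection{Rounding and patterns}
\label{sub:large}

Call job $j$ \emph{small} if $p_j\le\delta T$ and \emph{large} otherwise.
Round each large processing time up to the next number
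$\delta T(1+\delta)^e$ with integral $e$. This leaves
$K_L=O(\delta^{-1}\log(1/\delta))$ types. List the jobs of each type by
index, and let $\boldsymbol N$ be the vector of list lengths.

A \emph{pattern} $X$ on $Q=(g,h]$ is a sequence of integer vectors
$\boldsymbol0\le\boldsymbol n_g\le\cdots\le\boldsymbol n_h\le\boldsymbol N$.
Machine $i\in Q$ receives from each list the jobs after the position given
by $\boldsymbol n_{i-1}$, up to the position given by $\boldsymbol n_i$.
We require its rounded load to be at most $H$, and let $R_i(X)$ be $H$
minus this load. Let $c(X)$ be the cost of the assigned jobs. We call
$\boldsymbol n_g$ and $\boldsymbol n_h$ the \emph{end vectors}. A pattern
on $(0,m]$ with end vectors $\boldsymbol0$ and $\boldsymbol N$ is
\emph{complete}.

For a complete pattern $X$, let $\Phi(X)$ be the least cost of a fractional
assignment of the small jobs with loads at most $R_i(X)$, or $+\infty$ if
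there is none. By Lemma~\ref{lem:st}, it suffices to find a complete
pattern with $c(X)+\Phi(X)\le Z^*(T)$.

\subsection{Assignment of small jobs}
\label{sub:small}

From here to the end of Section~\ref{sub:construct}, the index $j$ ranges
over small jobs.

\paragraph{Reduced costs.}
Compute a cheapest fractional assignment $x^0$ of the small jobs with all
loads at most $2T$. Duality provides numbers $u_j$ and $\lambda_i\ge0$ such
that
\[
 \bar c_{ij}=c_{ij}+\lambda_ip_j-u_j\ge0,
\]
with $\bar c_{ij}=0$ whenever $x^0_{ij}>0$, and such that $x^0$ has load
$2T$ on $M_i$ whenever $\lambda_i>0$. Lemma~\ref{lem:st}, applied to $x^0$
and $\bar c$, gives an assignment $\phi^0$ with
$\bar c_{\phi^0(j),j}=0$ for all $j$ and loads at most $(2+\delta)T$. Put
$C_0=\sum_ju_j$, and for a pattern $X$ on $Q$ put
\[
 \hat c(X)=c(X)-\sum_{i\in Q}\lambda_iR_i(X).
\]

\paragraph{Classes.}
Let $\pi_t=\delta T(1+\delta)^{t-K}$ for $t\in[K]$, so that
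$\pi_1\le\delta T/n$. Let $t_j$ be the first index with
$\pi_{t_j}\ge p_j$. We put a fraction $f_{jt}$ of job $j$ into \emph{class}
$t$, where
\[
 f_{jt}=0\quad(t<t_j),\qquad
 f_{jt}=2^{-(t-t_j+1)}\quad(t_j\le t<K),\qquad
 f_{jK}=2^{-(K-t_j)}.
\]
These fractions sum to one. The part in class $t$ has \emph{volume}
$q_{jt}=f_{jt}\pi_t$. The total $q_j=\sum_tq_{jt}$ is at most
$\pi_{t_j}\sum_{e\ge0}2^{-e-1}(1+\delta)^e=\pi_{t_j}/(1-\delta)$. Together
with the choice of $T$, this gives
\begin{equation}
 q_{j,t+1}\ge q_{jt}/2,\qquad
 p_j\le q_j\le(1+3\delta)p_j+2\delta T/n,\qquad
 \delta^2q_{jt}\in\mathbb Z.
 \label{eq:q}
\end{equation}

\paragraph{Trajectories.}
Let $V_t=\sum_jq_{jt}$. Divide $[0,V_t)$ into consecutive half-open
segments of lengths $q_{jt}$, in job order. For $x$ in the segment of job
$j$, let
\[
 \rho_t(i,x)=(c_{ij}-u_j)/\pi_t+\lambda_i\ \ge\ \bar c_{ij}/\pi_t\ \ge\ 0.
\]
The function $\rho_t$ inherits the Monge property. A \emph{trajectory} of
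class $t$ is a sequence $0=z(0)\le\cdots\le z(m)=V_t$. It gives
$[z(i-1),z(i))$ to $M_i$ and has cost
\[
 C_t(z)=\sum_{i=1}^m\int_{z(i-1)}^{z(i)}\rho_t(i,x)\,dx.
\]
An assignment $\phi$ induces the trajectories
$z^\phi_t(k)=\sum_{j:\phi(j)\le k}q_{jt}$. By Lemma~\ref{lem:order},
\begin{equation}
 \sum_tC_t(z_t^\phi)\le
 F(\phi):=\sum_j\bigl(c_{\phi(j),j}-u_j+\lambda_{\phi(j)}q_j\bigr).
 \label{eq:F}
\end{equation}
In particular $F(\phi)\ge0$. We write $z^0_t$ for the trajectories of
$\phi^0$.

\begin{lemma}\label{lem:fill}
Let $X$ be a complete pattern, and let $z_1,\ldots,z_K$ be trajectories
with $\sum_t(z_t(i)-z_t(i-1))\le R_i(X)$ for all $i$. Then
\[
 c(X)+\Phi(X)\le\hat c(X)+\sum_tC_t(z_t)+C_0.
\]
\end{lemma}

\begin{proof}
Whenever $M_i$ receives length $l$ of the segment of $j$ in class $t$,
assign a fraction $l/\pi_t$ of $j$ to $M_i$. The resulting fractional
assignment has loads at most $R_i(X)$ and $\bar c$-cost at most
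$\sum_tC_t(z_t)$. Among all fractional assignments with these two
properties, let $x$ minimize $\|x-x^0\|_1$.

Suppose that $\lambda_i>0$ and the load of $x$ on $M_i$ is below $R_i(X)$.
Since $R_i(X)\le2T$, some job has $x_{ij}<x^0_{ij}$, and hence
$x_{i'j}>x^0_{i'j}$ for some $i'$. As $\bar c_{ij}=0$, moving a little of
$j$ from $i'$ to $i$ preserves both properties and reduces the distance to
$x^0$, a contradiction. Every machine with $\lambda_i>0$ is therefore full,
so
$\sum c_{ij}x_{ij}=\sum\bar c_{ij}x_{ij}+C_0-\sum_i\lambda_iR_i(X)$.
\end{proof}

The next lemma splits the cost of a trajectory into nonnegative parts. One
part depends on the volumes on the machines, and another on the positions
at the cuts.

\begin{lemma}\label{lem:split}
One can compute in polynomial time numbers $\kappa_t,\ell_{ti}\ge0$ and
convex piecewise linear functions $\psi_{tk}\ge0$ on $[0,V_t]$ such that
every trajectory of class $t$ satisfies
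\[
 C_t(z)=\kappa_t+\sum_{i=1}^m\ell_{ti}\bigl(z(i)-z(i-1)\bigr)
 +\sum_{k=1}^{m-1}\psi_{tk}(z(k)).
\]
\end{lemma}

\begin{proof}
If $V_t=0$, take everything to be zero. Otherwise let
$\ell_{ti}=\min_x\rho_t(i,x)$ and $d(i,x)=\rho_t(i,x)-\ell_{ti}\ge0$. By
the Monge property,
$\Psi_k(z)=\int_0^z(d(k,x)-d(k+1,x))\,dx$ is convex. The $d$-cost of a
trajectory is $\int_0^{V_t}d(m,x)\,dx+\sum_k\Psi_k(z(k))$. The identity
thus holds with
\[
 \psi_{tk}=\Psi_k-\min\Psi_k,\qquad
 \kappa_t=\int_0^{V_t}d(m,x)\,dx+\sum_k\min\Psi_k.
\]

To see that $\kappa_t\ge0$, let $x_i$ be the first zero of $d(i,\cdot)$. If
$x_{i+1}<x_i$, the Monge property would give
$d(i,x_{i+1})+d(i+1,x_i)\le0$, contrary to the choice of $x_i$. Hence
$x_1\le\cdots\le x_m$. The right derivative of $\Psi_k$ is nonpositive at
$x_k$ and nonnegative at $x_{k+1}$, so $\Psi_k$ has a minimizer in
$[x_k,x_{k+1}]$. These minimizers form a trajectory whose $d$-cost is
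$\kappa_t$.
\end{proof}

\subsection{Dynamic programming}
\label{sub:dp}

A \emph{block} of rank $r$ is a set of classes
$\{e2^r+1,\ldots,(e+1)2^r\}\subseteq[K]$ with integral $e$. A
\emph{request} on $Q=(g,h]$ consists of
\begin{itemize}
\item a set $\mathcal T\subseteq[K]$, with positions
$0\le\xi_t(g)\le\xi_t(h)\le V_t$ for $t\in\mathcal T$;
\item disjoint blocks $B\subseteq[K]\setminus\mathcal T$, each with a
threshold $\theta_B$, and a coefficient vector
$A\in\mathbb Q_{\ge0}^K$.
\end{itemize}
An \emph{allocation} for a pattern $X$ on $Q$ is an array $v_{ti}\ge0$ with
$\sum_tv_{ti}\le R_i(X)$ for $i\in Q$. Write
$v_t(Q)=\sum_{i\in Q}v_{ti}$ and $v(Q)=(v_t(Q))_{t\in[K]}$, and likewise
for other arrays. The allocation \emph{serves} the request if
\[
 v_t(Q)=\xi_t(h)-\xi_t(g)\quad(t\in\mathcal T),\qquad
 \sum_{t\in B}A_tv_t(Q)\ge\theta_B\quad\text{for each listed block }B.
\]
Its cost for this request is
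\begin{equation}
 \hat c(X)+\sum_{t\in[K]}\sum_{i\in Q}\ell_{ti}v_{ti}
 +\sum_{t\in\mathcal T}\sum_{g<k<h}
 \psi_{tk}\Bigl(\xi_t(g)+\sum_{i=g+1}^kv_{ti}\Bigr).
 \label{eq:value}
\end{equation}
The \emph{value} of $X$ for the request is the least cost of a serving
allocation, or $+\infty$ if there is none. It can be found by linear
programming.

\paragraph{Short requests.}
The \emph{ratio form} of a nonnegative vector lists its support as a bit
string, its first nonzero entry, and the ratios of consecutive nonzero
entries. A \emph{code} of a request specifies $\mathcal T$ and the blocks
with $O(K)$ bits, lists the thresholds, and gives $A$ in ratio form. For
each $k\in\{g,h\}$, it also gives a positive vector $(G_t)_{t\in[K]}$ in
ratio form and integer offsets $o_t$ such that
\[
 \xi_t(k)=G_t\bigl(\lfloor z_t^0(k)/G_t\rfloor+o_t\bigr),
 \qquad t\in\mathcal T.
\]
Rational numbers are written as pairs of binary integers, with separators.
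A request is \emph{short} if it has a code of length at most
$c_1(\Lambda+\log m)$, where $c_1$ is the absolute constant from
Lemma~\ref{lem:short} below. An interval has at most
$2^{O(\Lambda)}m^{O(1)}$ short requests, and they can be enumerated.

\paragraph{The table.}
Every pattern on an empty interval is \emph{stored}. Nonempty intervals
$Q=(g,h]$ are treated in order of length. A pattern on $Q$ is a
\emph{candidate} if, for some $i\in Q$, its restrictions to $(g,i-1]$ and
$(i,h]$ are stored. For each pair of end vectors and each short request on
$Q$, we store one candidate of least value with these end vectors, provided
that this value is finite.

\begin{lemma}\label{lem:main}
If some schedule meets the deadline $T$, then some stored complete pattern
$X$ satisfies $c(X)+\Phi(X)\le Z^*(T)$.
\end{lemma}

The next four subsections prove this lemma.

\subsection{Comparison trajectories}
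\label{sub:compare}

Fix a schedule that meets the deadline at cost $Z^*(T)$. By
Lemma~\ref{lem:order}, reordering its large jobs within each type gives a
complete pattern $X^*$ without increasing their cost. Let $\phi^*$ be its
assignment of small jobs. Let $z^*_t$, $z^+_t$ and $z^-_t$ be the
trajectories of $\phi^*$, $\min\{\phi^*,\phi^0\}$ and
$\max\{\phi^*,\phi^0\}$, where minimum and maximum are taken job by job.
Both $z_t^*$ and $z_t^0$ lie between $z_t^-$ and $z_t^+$, and
$z_t^++z_t^-=z_t^*+z_t^0$. Define
\begin{gather*}
 \bar z_t=(1-\delta)z^*_t+\delta z^0_t
 =(1-2\delta)z^*_t+\delta z^+_t+\delta z^-_t,\\
 y_{ti}=\bar z_t(i)-\bar z_t(i-1),\qquad
 \sigma_t(k)=\delta^2\bigl(z^+_t(k)-z^-_t(k)\bigr).
\end{gather*}
The \emph{window} of class $t$ at cut $k$ is
$[\bar z_t(k)-\sigma_t(k),\bar z_t(k)+\sigma_t(k)]$. Its points are the
convex combinations
\begin{equation}
 (1-2\delta)z^*_t(k)+(\delta+x)z^+_t(k)+(\delta-x)z^-_t(k),
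 \qquad|x|\le\delta^2.
 \label{eq:window}
\end{equation}
Let $\bar\psi_{tk}$ be the maximum of $\psi_{tk}$ on this window. Part~(d)
below says that we can afford any position in every window, together with a
little extra volume on every machine.

\begin{lemma}\label{lem:compare}
The following statements hold.
\begin{enumerate}
\item[(a)] All $y_{ti}$ and $\sigma_t(k)$ are integers in $[0,nT]$.
Moreover, $y_{t+1,i}\ge y_{ti}/2$ and $\sigma_{t+1}(k)\ge\sigma_t(k)/2$.
\item[(b)] $\sigma_t(0)=\sigma_t(m)=0$,
$|\sigma_t(i)-\sigma_t(i-1)|\le\delta y_{ti}$, and
$|\bar z_t(k)-z^0_t(k)|\le\sigma_t(k)/\delta^2$.
\item[(c)] $(1+\delta)\sum_ty_{ti}\le R_i(X^*)$ for every $i$.
\item[(d)] $\hat c(X^*)+\sum_t\bigl(\kappa_t+(1+\delta)\sum_i\ell_{ti}y_{ti}
+\sum_k\bar\psi_{tk}\bigr)+C_0\le Z^*(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $y_{ti}$ and $\sigma_t(k)$ are combinations of the $q_{jt}$ whose
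coefficients are multiples of $\delta^2$ in $[0,1]$ and do not depend on
$t$. Thus (a) follows from \eqref{eq:q}. The increments of $z^+_t$ and
$z^-_t$ at machine $i$ sum to at most $y_{ti}/\delta$. This gives the
middle claim of (b), and the other two are immediate.

Let $q^*_i$ and $q^0_i$ be the sums of $q_j$ over the jobs that $\phi^*$
and $\phi^0$ assign to $M_i$. By \eqref{eq:q}, $q_i^*$ plus the rounded
large load of $M_i$ is at most $(1+5\delta)T$. Hence
$q^*_i+4\delta T\le R_i(X^*)$. Also
$q^0_i\le(1+3\delta)(2+\delta)T+2\delta T\le3T$. Since
$\sum_ty_{ti}=(1-\delta)q^*_i+\delta q^0_i$, we obtain (c).

By \eqref{eq:window}, convexity and the nonnegativity in
Lemma~\ref{lem:split}, the term for class $t$ in (d) is at most
\[
 (1+\delta)\bigl[(1-2\delta)C_t(z^*_t)+\delta C_t(z^+_t)
 +\delta C_t(z^-_t)\bigr].
\]
The values of $F$ at $\min\{\phi^*,\phi^0\}$ and $\max\{\phi^*,\phi^0\}$
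sum to $F(\phi^*)+F(\phi^0)$. Furthermore,
$F(\phi^0)=\sum_j\lambda_{\phi^0(j)}(q_j-p_j)\le3T\sum_i\lambda_i$. By
\eqref{eq:F}, the sum over all classes is therefore at most
\[
 (1+\delta)\bigl[(1-\delta)F(\phi^*)+\delta F(\phi^0)\bigr]
 \le F(\phi^*)+4\delta T\sum_i\lambda_i.
\]
The left side of (d) is thus at most
\[
 c(X^*)+\sum_jc_{\phi^*(j),j}
 +\sum_i\lambda_i\bigl(q^*_i+4\delta T-R_i(X^*)\bigr)\le Z^*(T).\qedhere
\]
\end{proof}

We shall use (a) as follows. If $x_0=0$, $x_t\in[0,nT]$ and
$x_{t+1}\ge x_t/2$ for all $t$, then
\begin{equation}
 \sum_{t=1}^K\bigl|\log(1+x_t)-\log(1+x_{t-1})\bigr|=O(\Lambda).
 \label{eq:variation}
\end{equation}
Indeed, each decrease is at most one, and the increases exceed the
decreases by at most $\log(1+nT)$ in total.

\subsection{A decomposition of the machines}
\label{sub:tree}

For $Q=(g,h]$, let $\sigma_t(Q)=\min_{g\le k\le h}\sigma_t(k)$. Class $t$
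is \emph{loose} at $Q$ if $4y_t(Q)\le\sigma_t(Q)$, and \emph{tight}
otherwise. A loose class stays loose on subintervals.

For each class $t$, divide the cuts greedily from the left into
\emph{runs}. The run beginning at $k_0$ consists of all $k\ge k_0$ with
$\bar z_t(k)-\bar z_t(k_0)\le\sigma_t(k_0)/8$. By
Lemma~\ref{lem:compare}(b), its cuts satisfy
\begin{equation}
 \tfrac12\sigma_t(k_0)\le\sigma_t(k)\le\tfrac32\sigma_t(k_0).
 \label{eq:run}
\end{equation}
Hence $t$ is loose at every interval with both end cuts in one run. Machine
$i$ is a \emph{break} of class $t$ if the cuts $i-1$ and $i$ lie in
different runs.

We build a binary tree whose \emph{nodes} are nonempty intervals, starting
from the root $(0,m]$. In a node $Q=(g,h]$, each class $t$ places up to
three \emph{marks}. Two of them go on its first and last break in $Q$, if
it has a break there. The third goes on its \emph{center}. The center is
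inherited from the parent if it lies in $Q$. Otherwise, and at the root, it
is \emph{renewed} as a median of $Q$ for the weights $y_{ti}$.

If a mark sits on the same machine as the corresponding mark of the parent,
its age is one more than there. Otherwise its age is zero. A mark of age
$e$ has weight $(3/2)^e$. The \emph{pivot} $i$ of $Q$ is a median for the
weights of all marks, and the children of $Q$ are the nonempty intervals
among $(g,i-1]$ and $(i,h]$. Every machine is the pivot of exactly one
node.

Let $\age_t(Q)$ be the largest age of a mark of class $t$ in $Q$. For
$0<k<m$, let $Q_k$ be the smallest node containing machines $k$ and $k+1$.
Its pivot is one of these two machines.

\begin{lemma}\label{lem:tree}
The tree has the following properties.
\begin{enumerate}
\item[(a)] $\sum_t(3/2)^{\age_t(Q)}\le12K$ at every node $Q$.
\item[(b)] Let $\mathcal C$ be a set of nodes with a common machine, on
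which $y_t(Q)$ is positive and varies by a factor less than two. Then
$\sum_{Q\in\mathcal C}(2/3)^{\age_t(Q)}\le6$.
\item[(c)] In each run of class $t$, the sum of $2^{-\age_t(Q_k)}$ over the
cuts $0<k<m$ with $t$ tight at $Q_k$ is at most $10$.
\end{enumerate}
\end{lemma}

\begin{proof}
The marks of the root weigh at most $3K$. If those of a node weigh $W$,
those of a child weigh at most $3K+\frac32\cdot\frac W2$. Induction gives
(a).

For (b), suppose that the center is renewed at $Q$ and next at a descendant
$Q'$. Then $Q'$ lies on one side of the median chosen at $Q$, so
$y_t(Q')\le y_t(Q)/2$. The path from the largest to the smallest node of
$\mathcal C$ thus has at most one renewal. Each age of the center occurs at
most twice on this path, and $2\sum_{e\ge0}(2/3)^e=6$.

For (c), let the run be $k_0,\ldots,k_1$. A node $Q_k$ in the sum does not
have both end cuts in the run, so it contains the break $k_0$ or the break
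$k_1+1$. Its pivot lies in $\{k_0,\ldots,k_1+1\}$, so at most one such node
contains both breaks. The nodes containing $k_1+1$ but not $k_0$ form a
path on which $k_1+1$ is the first break, with increasing age. They
contribute at most $2$, and the symmetric case also contributes at most
$2$. Each node equals $Q_k$ for at most two cuts, so the sum is at most
$2(1+2+2)$.
\end{proof}

We now move the comparison trajectories onto a coarse grid. Let $G_t(k)$ be
the largest power of two not exceeding
$\delta^4(1+\sigma_t(k))2^{-\age_t(Q_k)}$, where the age is read as zero
for $k\in\{0,m\}$.

\begin{lemma}\label{lem:grid}
Each class $t$ has a trajectory $\tilde z_t$ such that
\begin{enumerate}
\item[(a)] $|\tilde z_t(k)-\bar z_t(k)|\le\sigma_t(k)/4$ for every cut $k$;
\item[(b)] $\tilde z_t(i)-\tilde z_t(i-1)\le(1+\delta/4)y_{ti}$ for every
machine $i$;
\item[(c)] $\tilde z_t(k)$ is a multiple of $G_t(k)$ if $k\in\{0,m\}$ or
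$t$ is tight at $Q_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the subscript $t$. Call $k$ a \emph{rounding cut} if $0<k<m$, the
class is tight at $Q_k$, and $\sigma(k)>0$. At a rounding cut in the run
beginning at $k_0$, integrality and \eqref{eq:run} give
$1+\sigma(k)\le3\sigma(k_0)$. By Lemma~\ref{lem:tree}(c), the values $G(k)$
at the rounding cuts of this run sum to at most
$30\delta^4\sigma(k_0)\le\delta^3\sigma(k_0)$.

Let $k'\le k$ and $Y=\bar z(k)-\bar z(k')$, and consider the runs that meet
$\{k',\ldots,k\}$. The first has
$\sigma(k_0)\le2\sigma(k')\le2\sigma(k)+2\delta Y$, and the last has
$\sigma(k_0)\le2\sigma(k)$. For each other run, $\sigma(k_0)$ is at most
eight times the increase of $\bar z$ up to the beginning of the next run.
These other values sum to at most $8Y$. Hence
\begin{equation}
 \sum_{\substack{k'\le l\le k\\ l\text{ a rounding cut}}}G(l)
 \le\delta^3\bigl(4\sigma(k)+9Y\bigr)\le\sigma(k)/4+\delta Y/4.
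 \label{eq:gridsum}
\end{equation}

Set $\zeta(0)=0$. For $k\ge1$, let $\zeta(k)$ be
$\min\{\bar z(k),\zeta(k-1)+(1+\delta/4)y_k\}$, rounded down to a multiple
of $G(k)$ if $k$ is a rounding cut. Given $k$, let $k'\le k$ be the last
cut at which the minimum equals its first argument, or $0$ if there is
none. Applying \eqref{eq:gridsum} gives
$\bar z(k)-\sigma(k)/4\le\zeta(k)\le\bar z(k)$.

Define $\tilde z(k)=\min_{l\ge k}\zeta(l)$. This sequence is
non-decreasing. It satisfies (a) because $\bar z-\sigma/4$ is
non-decreasing, and so it runs from $0$ to $V_t$. If
$\tilde z(i-1)<\tilde z(i)$, then $\tilde z(i-1)=\zeta(i-1)$, which gives
(b).

If $\sigma(k)=0$, then $\tilde z(k)=z^0(k)$ is an integer and $G(k)\le1$,
so (c) holds. For a rounding cut $k$, follow the running minimum of
$\zeta(k),\zeta(k+1),\ldots$. It starts as a multiple of $G(k)$. The
unrounded value at a later cut $l$ is at least $\zeta(l-1)$. The minimum
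can therefore drop at $l$ only through rounding with $G(l)>G(k)$, and then
it is again a multiple of $G(k)$. This proves (c).
\end{proof}

If $t$ is loose at $Q=(g,h]$ and $g\le k\le h$, then
\begin{equation}
 [\tilde z_t(g),\tilde z_t(h)]\ \text{ lies in the window of $t$ at $k$}.
 \label{eq:loose}
\end{equation}
Indeed, this range contains $\tilde z_t(k)$ and has length at most
$2y_t(Q)\le\sigma_t(k)/2$. A loose class therefore stays in its windows
however its volume is distributed within $Q$.

\subsection{Blocks of loose classes}
\label{sub:blocks}

We next decide which loose classes share an inequality at each node. Put
\[
 \gamma_r=\delta\,2^{-r-3},\qquad\Gamma_r=\gamma_r^{-7r}\qquad(r\ge0).
\]
A block $B$ of rank $r\ge1$ has two halves $B_1,B_2$. For $B\ne[K]$, let
$B^+$ be the block of which $B$ is a half.

The block $\{t\}$ is \emph{ready} at the nodes where $t$ is loose. For a
block $B$ of rank $r\ge1$, a \emph{start node} is an inclusion-maximal node
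$Q_0$ at which both halves are ready. For nodes $Q\subseteq Q_0$, put
\[
 \mu_B(Q)=\sum_{t\in B}\frac{y_t(Q)}{y_t(Q_0)},\qquad\text{with }0/0=0.
\]
The block $B$ is \emph{ready} at $Q$ if $Q$ lies in a start node of $B$ and
$\mu_B(Q)\le\gamma_r^4/\Gamma_r^2$. Readiness passes to descendants and to
sub-blocks. Over disjoint nodes within one start node, the values $\mu_B$
sum to at most $2^r$.

A \emph{$B$-node} is an inclusion-maximal node at which $B$ is ready. A
block is \emph{exposed} at $Q$ if it is ready there and no larger block
containing it is. The blocks exposed at $Q$ partition the classes that are
loose at $Q$.

A class is left out wherever its volume has shrunk much faster than that of
its block. Precisely, $t$ is \emph{dropped} at $Q$ if $y_t(Q)=0$, or if
\begin{equation}
 y_t(Q')\le\gamma_r^3\,\mu_B(Q')\,y_t(Q_0)
 \label{eq:drop}
\end{equation}
for some block $B\ni t$ of rank $r\ge1$, start node $Q_0$ of $B$, and node
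$Q'$ with $Q\subseteq Q'\subseteq Q_0$. A dropped class is loose and stays
dropped at all descendants. Put $\hat y_{ti}=0$ if $t$ is dropped at the
node with pivot $i$, and $\hat y_{ti}=(1+\delta)y_{ti}$ otherwise.

\begin{lemma}\label{lem:drop}
The following statements hold.
\begin{enumerate}
\item[(a)] If $Q$ is a $\{t\}$-node, then
$\hat y_t(Q)-4\gamma_0y_t(Q)\ge(1+\delta/4)y_t(Q)$.
\item[(b)] If $Q$ is a $B$-node and $B$ is not exposed at $Q$, then every
class of $B$ is dropped at $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), consider the block of rank $r\ge1$ containing $t$. Its start nodes
that meet $Q$ are disjoint and lie in $Q$. Within such a start node $Q_0$,
the maximal nodes satisfying \eqref{eq:drop} have total $y_t$-volume at
most $2^r\gamma_r^3y_t(Q_0)$. Since $\sum_r2^r\gamma_r^3\le\delta/8$, we
get $\hat y_t(Q)\ge(1+\delta)(1-\delta/8)y_t(Q)$. Now use
$4\gamma_0=\delta/2$.

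In (b), $B^+$ is ready at $Q$, and the maximality of $Q$ makes $Q$ its
start node. Then $\mu_{B^+}(Q)<1$ counts the classes of $B^+$ with
$y_t(Q)>0$, so there are none.
\end{proof}

The threshold of a block will be rounded at every node where the block is
exposed. The next lemma provides precisions that keep the accumulated error
small and take few bits at each node.

\begin{lemma}\label{lem:precision}
There are positive integers $E_B(Q)$, defined whenever $B$ is exposed at
$Q$, such that
\begin{enumerate}
\item[(a)] $\sum_{Q\ni i}1/E_B(Q)\le\gamma_r$ for every block $B$ of rank
$r$ and every machine $i$;
\item[(b)] $\sum_B\log E_B(Q)=O(\Lambda+\log m)$ for every node $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $B=[K]$, take $E_B(Q)=m/\gamma_{\log K}$; the tree has $m$ nodes. For
the other blocks, put $\chi_0(Q)=0$ and
\[
 \chi_t(Q)=\log\frac{1+y_t(Q)}{1+\sigma_t(Q)},\qquad
 W_P(Q)=\sum_{t\in P}\Bigl(1+(3/2)^{\age_t(Q)}
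 +|\chi_t(Q)-\chi_{t-1}(Q)|\Bigr).
\]
If $P=B^+$ has rank $s$, set
$E_B(Q)=\lceil\gamma_s^{-4}W_P(Q)^3\rceil$.

By Lemma~\ref{lem:tree}(a) and \eqref{eq:variation}, the values $W_P(Q)$ of
the $K2^{-s}$ blocks of rank $s$ sum to $O(\Lambda)$. By concavity of the
logarithm, their halves contribute $O(K2^{-s}(s+\log(1/\delta)))$ to the
sum in (b). Summing over $s$ proves (b).

For (a), it suffices to show that $\sum W_P(Q)^{-3}\le\gamma_s^{-3}$, where
$Q$ ranges over the nodes containing $i$ at which $B$ is exposed. At these
nodes $P$ contains a loose class but is not ready. There are two cases.

\emph{Some $t\in P$ is tight at $Q$.} By integrality,
$y_t(Q)/(1+\sigma_t(Q))\ge1/4$, so
\[
 l=3+\Bigl\lfloor\log\frac{y_t(Q)}{1+\sigma_t(Q)}\Bigr\rfloor
\]
is a positive integer. A loose class has $\chi\le0$, and therefore
$l\le3+\chi_t(Q)\le W_P(Q)$. Hence
$W_P(Q)^{-3}\le l^{-2}(2/3)^{\age_t(Q)}$. As $\sigma_t(Q)$ cannot decrease
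when $Q$ shrinks, $y_t(Q)$ varies by a factor less than two over the nodes
with given $t$ and $l$. By Lemma~\ref{lem:tree}(b), this case contributes
at most $2^s\cdot6\sum_ll^{-2}\le10\cdot2^s$.

\emph{All classes of $P$ are loose at $Q$.} Take a minimal block
$P'\subseteq P$ that is not ready at $Q$. It has positive rank and a start
node $Q_0\supseteq Q$, and $\mu_{P'}(Q)>\gamma_s^4/\Gamma_s^2$. Some
$t\in P'$ therefore satisfies
$\gamma_s^{19s}y_t(Q_0)<y_t(Q)\le y_t(Q_0)$. There are $s2^s$ pairs
$(t,P')$, and $P'$ and $i$ determine $Q_0$. The range of $y_t(Q)$ splits
into $19s\log(1/\gamma_s)$ half-open ranges of ratio two. Since
$W_P(Q)^{-3}\le(2/3)^{\age_t(Q)}$, Lemma~\ref{lem:tree}(b) bounds the
contribution of this case by $114s^22^s\log(1/\gamma_s)$.

The total is at most $124\cdot2^s\cdot s^2\cdot\log(1/\gamma_s)$. This is
at most $\gamma_s^{-3}$ because $1/\gamma_s\ge2^{s+8}$.
\end{proof}

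\subsection{Construction of a good stored pattern}
\label{sub:construct}

We traverse the tree depth first. On leaving a node $Q$, we choose a stored
pattern on $Q$ with the same end vectors as the restriction $X^*|_Q$,
together with an allocation. The vector of class totals of this allocation
is denoted by $v^Q$.

\paragraph{Entering a node.}
Every block $B$ that is ready at $Q$ receives a weight vector
$A^B(Q)\ge0$ supported on $B$. If $Q$ is not a $B$-node, the vector is
copied from the parent of $Q$. Otherwise it is given by the rules below. In
either case, the entries of the classes dropped at $Q$ are then set to
zero. Blocks are handled in order of increasing rank.
\begin{itemize}
\item At a $\{t\}$-node, $A^{\{t\}}(Q)$ is the $t$th unit vector.
\item At a start node $Q$ of $B$, multiply each $A^{B_s}(Q)$, $s=1,2$, by a
power of two to obtain $\hat A^s$ with $1/2<\hat A^s\cdot y(Q)\le1$. A zero
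vector stays zero. Initialize two \emph{deficits} $D_1=D_2=0$. These four
objects belong to $B$ and this start node.
\item At a $B$-node, where $B$ has rank $r\ge1$, use the current deficits
of the enclosing start node to set
$A^B(Q)=\lfloor D_1/\gamma_r^3\rfloor\hat A^1
+\lfloor D_2/\gamma_r^3\rfloor\hat A^2$.
\end{itemize}
Thus a half that has fallen behind receives more weight at the next
$B$-node.

\paragraph{Leaving a node.}
Let $Q=(g,h]$ have pivot $i$. We perform four operations.
\begin{description}
\item[Combine.] Join the patterns and allocations of the children. The
pivot receives its large jobs from $X^*$, the volume
$\tilde z_t(i)-\tilde z_t(i-1)$ of each class tight at $Q$, and the volume
$\hat y_{ti}$ of each class loose at $Q$. If $t$ is tight at $Q$ but loose
at a child $(g',h']$, scale its allocation on that child down to the total
$\tilde z_t(h')-\tilde z_t(g')$. Call the resulting allocation $v$.

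\item[Request.] Let $\mathcal T$ be the set of classes tight at $Q$, with
positions $\tilde z_t(g)$ and $\tilde z_t(h)$. List each exposed block $B$
with $A=A^B(Q)\ne0$. For the first class $t$ with $A_t>0$, put
$\nu_B=A_t2^{\lfloor\log y_t(Q)\rfloor}$. Take
$\min\{A\cdot v(Q),2A\cdot y(Q)\}$ if $Q$ is a $B$-node, and $A\cdot v(Q)$
otherwise. Round this number down to a multiple $\Theta_B$ of
$\nu_B/E_B(Q)$. The request has coefficients $A/\nu_B$ on $B$ and threshold
$\Theta_B/\nu_B$. All other coefficients are zero.

\item[Replace.] Take the pattern stored for this request and these end
vectors, with a cheapest serving allocation. Set the allocation of every
loose class with coefficient zero to zero. Scale down the allocation of
each listed block until its inequality is an equation. This is the pattern
and allocation of $Q$.

\item[Update.] For every block $B$ of rank $r\ge1$ such that $Q$ is a
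$B$-node, and for $s=1,2$, put
\[
 e_s=\hat A^s\cdot\bigl(v^Q-\hat y(Q)+4\gamma_ry(Q)\bigr)
\]
and replace $D_s$ by $\max\{0,D_s-e_s\}$.
\end{description}

We must check that Combine has enough volume to scale down and that the
request is short. The next two lemmas apply at any point the traversal has
reached. We use the fact that, for a node $Q$ within a start node of $B$,
\begin{equation}
 \hat A^s\cdot y(Q)\le\mu_B(Q).
 \label{eq:mass}
\end{equation}
This holds because $y_t(Q)\le\mu_B(Q)y_t(Q_0)$ for every $t\in B$.

\begin{lemma}\label{lem:weights}
Let $B$ have rank $r$ and let $A=A^B(Q)$. Every nonzero entry $A_t$ is a
power of two times a positive integer not exceeding $\Gamma_r$, and
\[
 A_ty_t(Q)\ge A\cdot y(Q)/\Gamma_r.
\]
The restriction of $A$ to a sub-block $B'$ is a scalar multiple of
$A^{B'}(Q)$.
\end{lemma}

\begin{proof}
We use induction on $r$. The case $r=0$ is clear, and the last statement
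follows directly from the rules. Let $r\ge1$, let $Q_0\supseteq Q$ be the
start node, and write $\mu=\mu_B(Q)$.

A $B$-node $Q'$ raises $D_s$ by at most
$\hat A^s\cdot\hat y(Q')\le2\hat A^s\cdot y(Q')$. Hence $D_s\le2$
throughout, and the integer multipliers are at most $2\gamma_r^{-3}$. By
\eqref{eq:mass}, $A\cdot y(Q)\le4\gamma_r^{-3}\mu$. If $A_t>0$ and
$t\in B_s$, then $t$ is not dropped at $Q$, so
\[
 A_ty_t(Q)\ge\gamma_r^3\mu\,\hat A^s_ty_t(Q_0)
 \ge\frac{\gamma_r^3\mu}{2\Gamma_{r-1}}
\]
by induction. Both claims follow from
$8\gamma_r^{-6}\Gamma_{r-1}\le\Gamma_r$.
\end{proof}

\begin{lemma}\label{lem:short}
There is an absolute constant $c_1$ with the following property. If every
listed block $B$, of rank $r$, satisfies
\begin{equation}
 \Theta_B\le2\Gamma_{r+1}A^B(Q)\cdot y(Q),
 \label{eq:cap}
\end{equation}
then the request formed at $Q$ has a code of length at most
$c_1(\Lambda+\log m)$.
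\end{lemma}

\begin{proof}
Summing over all blocks of all ranks gives
\begin{equation}
 \sum_{r\ge0}K2^{-r}\log\Gamma_{r+1}=O(\Lambda).
 \label{eq:blocksum}
\end{equation}

\emph{Positions.} For $k\in\{g,h\}$, use the vector $(G_t(k))_t$. Its
entries are powers of two, so its ratio form has length $O(\Lambda)$ by
\eqref{eq:variation} and Lemma~\ref{lem:tree}(a). If $0<k<m$, then
$Q\subseteq Q_k$, and every $t\in\mathcal T$ is tight at $Q_k$. The offsets
are thus integers by Lemma~\ref{lem:grid}(c). Lemmas~\ref{lem:compare}(b)
and~\ref{lem:grid}(a) give
$|\tilde z_t(k)-z_t^0(k)|\le2\sigma_t(k)/\delta^2$. Hence
$|o_t|\le1+4\delta^{-6}2^{\age_t(Q_k)}$, and the offsets have total length
$O(\Lambda)$.

\emph{Thresholds.} Lemma~\ref{lem:weights} gives
$A^B(Q)\cdot y(Q)\le2\Gamma_r\nu_B$. By \eqref{eq:cap}, the threshold of
$B$ is a multiple of $1/E_B(Q)$ not exceeding $4\Gamma_{r+1}^2$. The
thresholds have total length $O(\Lambda+\log m)$ by \eqref{eq:blocksum} and
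Lemma~\ref{lem:precision}(b).

\emph{Coefficients.} The first nonzero coefficient has length $O(\Lambda)$.
Let $t<t'$ be consecutive classes with nonzero coefficients; both have
volume at least one in $Q$. If they lie in the same listed block, charge
the pair to the smallest block containing both. Otherwise charge it to the
listed block containing $t$. No block is charged more than twice.

Let the charged block have rank $r$. By Lemma~\ref{lem:weights} and the
choice of $\nu_B$, the ratio of the coefficient of $t'$ to that of $t$ is a
power of two times a quotient of two integers not exceeding $\Gamma_r$. It
is also within a factor $2\Gamma_r$ of $y_t(Q)/y_{t'}(Q)$. Its length is
therefore
\[
 O\bigl(1+\log\Gamma_r+|\log y_t(Q)-\log y_{t'}(Q)|\bigr).
\]
These lengths sum to $O(\Lambda)$ by \eqref{eq:variation} and
\eqref{eq:blocksum}.
\end{proof}

\begin{lemma}\label{lem:invariant}
The traversal can be completed, and every node $Q=(g,h]$ has the following
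properties. Here $r$ denotes the rank of $B$.
\begin{enumerate}
\item[(a)] If $t$ is dropped at $Q$, then $v^Q_t=0$.
\item[(b)] If $B$ is exposed at $Q$, then
$A^B(Q)\cdot v^Q\le2\Gamma_{r+1}A^B(Q)\cdot y(Q)$.
\item[(c)] If $Q$ is a $B$-node, then $v^Q_t\le2\Gamma_ry_t(Q)$ for all
$t\in B$.
\item[(d)] If $Q$ is a $B$-node, then
$A^B(Q)\cdot\bigl(v^Q-\hat y(Q)+4\gamma_ry(Q)\bigr)\ge0$.
\item[(e)] The allocation of $Q$ serves the request of $Q$ at cost at most
\[
 \hat c(X^*|_Q)+(1+\delta)\sum_t\sum_{i\in Q}\ell_{ti}y_{ti}
 +\sum_{t\text{ tight at }Q}\ \sum_{g<k<h}\bar\psi_{tk}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the statements for all nodes left before $Q$.

\emph{The operations are possible.} Let $t$ be tight at $Q$ and loose at a
child $Q'$. Then $Q'$ is a $\{t\}$-node. We have
$v_t^{Q'}\ge\hat y_t(Q')-4\gamma_0y_t(Q')$ by (d), or trivially if $t$ is
dropped at $Q'$. By Lemmas~\ref{lem:drop}(a) and~\ref{lem:grid}(b), this is
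at least the total required by Combine. The volumes on the pivot fit by
Lemma~\ref{lem:compare}(c). The joined pattern is a candidate, and $v$
serves the request.

Let $B$ be exposed at $Q$ and $A=A^B(Q)$. Either $B$ is exposed at a child
$Q'$, or $Q'$ is a $B^+$-node. By (a) and (b) in the first case and by (c)
in the second, $A\cdot v^{Q'}\le2\Gamma_{r+1}A\cdot y(Q')$. On the pivot,
$\hat y_{ti}\le2y_{ti}$. Thus \eqref{eq:cap} holds and the request is
short, so Replace is possible.

\emph{Proof of (e).} Consider the cost \eqref{eq:value} of the joined
pattern with allocation $v$. The function $\hat c$ is additive over
machines, scaling down does not increase the $\ell$-terms, and the pivot
receives at most $(1+\delta)y_{ti}$ of class $t$. Every $\psi$-term of a
child reappears unchanged. The new $\psi$-terms belong to cuts next to the
pivot, or to cuts inside a child at which the class is loose. By
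Lemma~\ref{lem:grid}(a) and \eqref{eq:loose}, their arguments lie in the
windows. Adding the bounds of the children gives the bound in (e) for $v$.
Replace does not increase the cost, since the stored pattern has least
value and $\ell_{ti}\ge0$.

\emph{Proof of (a)--(c).} Dropped classes are loose and have coefficient
zero, which gives (a). Each listed block has $A^B(Q)\cdot v^Q=\Theta_B$, so
(b) follows from \eqref{eq:cap}. In (c) and (d), Lemma~\ref{lem:drop}(b)
lets us assume that $B$ is exposed at $Q$. Write $A=A^B(Q)$. If $t\in B$
and $A_t=0$, then $v^Q_t=0$. If $A_t>0$, then
$A_tv^Q_t\le\Theta_B\le2A\cdot y(Q)\le2\Gamma_rA_ty_t(Q)$ by
Lemma~\ref{lem:weights}. This proves (c).

\emph{Proof of (d).} Let $\mathcal E$ be the set of nodes within $Q$ at
which $B$ is exposed. Let $\mathcal P$ be the set of $B^+$-nodes within
$Q$, which is empty if $B=[K]$. The nodes of $\mathcal P$ are proper
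descendants of $Q$. Together with the pivots of $\mathcal E$, they
partition $Q$.

For a node $Q'\subseteq Q$, the vectors $A$ and $A^B(Q')$ differ only in
classes dropped at $Q'$. For these classes, $\hat y$ vanishes on $Q'$, and
so do all allocations formed at $Q'$ and its descendants. We may therefore
measure these allocations with $A$.

Rounding at $Q'\in\mathcal E$ loses at most $A\cdot y(Q')/E_B(Q')$. By
Lemma~\ref{lem:precision}(a), these losses sum to at most
$\gamma_rA\cdot y(Q)$. If the minimum in the request of $Q$ equals
$2A\cdot y(Q)$, then $A\cdot v^Q\ge(2-\gamma_r)A\cdot y(Q)$ and (d) holds.
Otherwise only rounding reduces the weighted volume, and summing over
$\mathcal E$ gives
\begin{equation}
 A\cdot\bigl(v^Q-\hat y(Q)\bigr)\ge
 \sum_{Q'\in\mathcal P}A\cdot\bigl(v^{Q'}-\hat y(Q')\bigr)
 -\gamma_rA\cdot y(Q).
 \label{eq:telescope}
\end{equation}

Fix a start node $Q_0\subseteq Q$ of $B^+$, and write
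$\gamma=\gamma_{r+1}$ and $\Gamma=\Gamma_{r+1}$. Consider the update of its
deficits at a node $Q'\in\mathcal P$ within $Q_0$, and put
$\mu=\mu_{B^+}(Q')\le\gamma^4/\Gamma^2$. By \eqref{eq:mass} and (c),
\[
 -2\mu\le e_s\le3\Gamma\mu\qquad(s=1,2).
\]
Statement (d) for $Q'$ and $B^+$ gives
$\sum_s\lfloor D_s/\gamma^3\rfloor e_s\ge0$, because the classes dropped at
$Q'$ contribute nonnegatively to $e_s$. Hence
$D_1e_1+D_2e_2\ge-4\gamma^3\mu$. The update increases $D_1^2+D_2^2$ by at
most
\[
 -2(D_1e_1+D_2e_2)+e_1^2+e_2^2
 \le8\gamma^3\mu+18\Gamma^2\mu^2\le10\gamma^3\mu.
\]
After all updates within $Q_0$, we thus have
$D_s^2\le10\gamma^32^{r+1}\le\gamma^2$. Since $D_s\ge-\sum e_s$, it follows
that $\sum e_s\ge-\gamma$ for both halves.

Let $s$ be the index of the half $B$. Then
$\sum e_s\ge-2\gamma\hat A^s\cdot y(Q_0)$, by the normalization if
$\hat A^s\ne0$ and trivially otherwise. The vector $\hat A^s$ is a positive
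multiple of $A^B(Q_0)\le A$. The definition of $e_s$ therefore yields
\[
 \sum_{Q'\in\mathcal P,\ Q'\subseteq Q_0}
 A\cdot\bigl(v^{Q'}-\hat y(Q')\bigr)
 \ge-6\gamma A\cdot y(Q_0)=-3\gamma_rA\cdot y(Q_0).
\]
The start nodes are disjoint, and each node of $\mathcal P$ lies in one of
them. Summing and substituting into \eqref{eq:telescope} proves (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $X$ be the pattern of the root; it is stored and complete. Since
$\sigma_t(0)=0$, the classes tight at the root are exactly those with
$V_t>0$. Their requested positions are $0$ and $V_t$. The prefix sums of
the root allocation are therefore trajectories $z_t$ that fit the
capacities $R_i(X)$. By Lemmas~\ref{lem:split}, \ref{lem:invariant}(e)
and~\ref{lem:compare}(d),
\[
 \hat c(X)+\sum_tC_t(z_t)+C_0\le Z^*(T).
\]
Lemma~\ref{lem:fill} completes the proof.
\end{proof}

\subsection{The algorithm and its analysis}
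\label{sub:alg}

\begin{description}
\item[Algorithm $\mathcal A_1$.]
\item[Input:] An instance with Monge costs, a deadline $T$, and
$0<\varepsilon\le1$.
\item[Output:] A schedule or $\mathrm{FAIL}$.
\item[Step 1.] Return $\mathrm{FAIL}$ unless $p_{\max}\le T$ and
$\sum_jp_j\le mT$.
\item[Step 2.] Round the large jobs. Compute the dual values, $\phi^0$, the
classes, and the data of Lemma~\ref{lem:split}.
\item[Step 3.] Fill the table of Section~\ref{sub:dp}.
\item[Step 4.] Choose a stored complete pattern $X$ minimizing
$c(X)+\Phi(X)$. Return $\mathrm{FAIL}$ if no such pattern has
$\Phi(X)<+\infty$.
\item[Step 5.] Assign the large jobs according to $X$. Round a fractional
assignment attaining $\Phi(X)$ by Lemma~\ref{lem:st}, and return the
resulting schedule.
\end{description}

\begin{theorem}\label{thm:deadline}
For Monge costs and $0<\varepsilon\le1$, algorithm $\mathcal A_1$ is a
deterministic $(1+\varepsilon,1)$-approximation algorithm for
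$P|C_{\max}\le T|\TMC$ with running time
\[
 (n+1)^{O(\varepsilon^{-1}\log(2/\varepsilon))}\,|I|^{O(1)}.
\]
Any schedule it returns has makespan at most $(1+\varepsilon)T$, whether or
not the deadline can be met.
\end{theorem}

\begin{proof}
In Step~5, the large jobs on $M_i$ take time at most $H-R_i(X)$ and the
small jobs at most $R_i(X)+\delta T$. The makespan is thus at most
$(1+10\delta)T\le(1+\varepsilon)T$, and the cost is at most
$c(X)+\Phi(X)$. If the deadline can be met, Lemma~\ref{lem:main} shows that
Step~5 is reached and that this cost is at most $Z^*(T)$.

Let $S=2^{O(\Lambda)}m^{O(1)}$ bound the number of codes of short requests
on an interval. There are $O(m^2(n+1)^{2K_L})$ choices of an interval and
end vectors. For each choice, we compare at most $m(n+1)^{2K_L}S^2$
candidates on at most $S$ requests. Each evaluation is a linear program of
size polynomial in $|I|$, $\Lambda$ and $1/\delta$. The other steps take no
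longer. The bound follows from
$\Lambda=O(\delta^{-1}\log(1/\delta)\log(n+1))$ and
$\delta>\varepsilon/64$.
\end{proof}

\section{A PTAS for
\texorpdfstring{$P|\TMC\le\widehat U|C_{\max}$}{the budget problem}}
\label{sec:budget}

This section and the next use the searches of \citet{Li2026a}, with
$\mathcal A_1$ as the subroutine. Put $\eta=\varepsilon/4$. The \emph{trial
deadlines} are $(1+\eta)^ep_{\max}$ for $e=0,1,\ldots$, ending with the
first value that is at least $np_{\max}$. There are
$O(1+\varepsilon^{-1}\log n)$ of them. For the makespan $C$ of any
schedule, some trial deadline lies in $[C,(1+\eta)C]$.

\begin{description}
\item[Algorithm $\mathcal A_2$.] Run $\mathcal A_1$ with accuracy $\eta$ on
the trial deadlines in increasing order. Return the first schedule of cost
at most $\widehat U$. If none appears, report that the budget is
infeasible.
\end{description}

\begin{theorem}\label{thm:budget}
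For Monge costs and $0<\varepsilon\le1$, algorithm $\mathcal A_2$ is a
$(1,1+\varepsilon)$-approximation algorithm for
$P|\TMC\le\widehat U|C_{\max}$ with running time \eqref{eq:time}. This
problem therefore has a PTAS.
\end{theorem}

\begin{proof}
Suppose that the budget is feasible, and take a trial deadline $T$ with
$C^*(\widehat U)\le T\le(1+\eta)C^*(\widehat U)$. Then
$Z^*(T)\le\widehat U$, so by Theorem~\ref{thm:deadline} the search stops at
$T$ or earlier. The output respects the budget, and its makespan is at most
$(1+\eta)^2C^*(\widehat U)\le(1+\varepsilon)C^*(\widehat U)$. The number of
calls is absorbed in \eqref{eq:time}.
\end{proof}

\section{An approximation algorithm for
\texorpdfstring{$\LEX(C_{\max},\TMC)$}{the lexicographic problem}}
\label{sec:lex}

Here no budget is available for testing a schedule. We first find an
attainable deadline close to $C^*$ and then optimize the cost.

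\begin{description}
\item[Algorithm $\mathcal A_3$.] Run $\mathcal A_1$ with accuracy $\eta$ on
the trial deadlines in increasing order until it returns a schedule. Let
$\widehat T$ be the makespan of that schedule. Return the output of
$\mathcal A_1$ for the deadline $\widehat T$ and accuracy $\eta$.
\end{description}

\begin{theorem}\label{thm:lex}
For Monge costs and $0<\varepsilon\le1$, algorithm $\mathcal A_3$ is a
$(1+\varepsilon,1)$-approximation algorithm for $\LEX(C_{\max},\TMC)$ with
running time \eqref{eq:time}.
\end{theorem}

\begin{proof}
The search stops no later than at a trial deadline in $[C^*,(1+\eta)C^*]$.
Hence $C^*\le\widehat T\le(1+\eta)^2C^*$. By Theorem~\ref{thm:deadline},
the last call returns a schedule of cost at most
$Z^*(\widehat T)\le Z^*(C^*)$ and makespan at most
$(1+\eta)^3C^*\le(1+\varepsilon)C^*$.
\end{proof}

\section{Costs with one or two product terms}
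\label{sec:special}

\begin{corollary}\label{cor:affine}
The guarantees and running times of
Theorems~\ref{thm:deadline}--\ref{thm:lex} hold for
$c_{ij}=s_i+a_iw_j+b_j$ with arbitrary nonnegative rational parameters. In
particular, $P|\TMC\le\widehat U|C_{\max}$ with $c_{ij}=s_i+l_ip_j$ has a
PTAS.
\end{corollary}

\begin{proof}
Sort so that $a_1\le\cdots\le a_m$ and $w_1\ge\cdots\ge w_n$. For $i<i'$
and $j<j'$, the left side of \eqref{eq:monge} minus the right side is
$(a_i-a_{i'})(w_j-w_{j'})\le0$.
\end{proof}

The corollary also holds with $\min\{a_i,w_j\}$ or $\max\{a_i,w_j\}$ in
place of the product. The minimum is Monge in the same order, and the
maximum is Monge after the jobs are reversed.

A second product term makes the problem hard. In restricted assignment with
two resources, machine $M_i$ has capacities $k_i,k_i'$, job $j$ has demands
$d_j,d_j'$, and $j$ may use $M_i$ only if $d_j\le k_i$ and
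$d_j'\le k_i'$. \citet[Section~3.2]{Maack2022} proved that, unless
$\mathrm P=\mathrm{NP}$, the minimum makespan for this problem has no
polynomial-time approximation with ratio below $8/7$. We transfer this
bound with the exponential encoding used in low rank scheduling
\citep{Bhaskara2013}.

\begin{theorem}\label{thm:hard}
Let $c_{ij}=a_iw_j+a_i'w_j'$ with nonnegative rational parameters, and let
$\alpha<8/7$. Unless $\mathrm P=\mathrm{NP}$, there is neither a
polynomial-time $(1,\alpha)$-approximation algorithm for the budget problem
nor a polynomial-time $(\alpha,1)$-approximation algorithm for the deadline
problem.
\end{theorem}

\begin{proof}
Only the order of the capacities and demands matters, so we may assume that
they lie in $[m+n]$. Put $L=2n+1$,
$c_{ij}=L^{d_j-k_i}+L^{d_j'-k_i'}$ and $\widehat U=2n$. These costs have
the required form and polynomial length. A permitted pair costs at most
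$2$, and any other pair costs at least $L$. The schedules within the budget
are therefore exactly the permitted ones, which proves the first claim.

For the second, choose a constant $\eta>0$ with $\alpha(1+\eta)<8/7$. Run
the assumed algorithm on all trial deadlines of Section~\ref{sec:budget}
for this $\eta$, and keep the shortest output within the budget. This is a
$(1,\alpha(1+\eta))$-approximation, contrary to the first claim.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For Monge assignment costs on identical machines, the optimal cost under a
feasible deadline can be matched in polynomial time when the deadline is
relaxed by any fixed factor $1+\varepsilon$. The jobs need not share a
ranking of the machines. In particular, per-job machine charges can be
added to product costs without losing a PTAS for the budget problem,
whereas a second product term cannot unless $\mathrm P=\mathrm{NP}$.

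The constant in the exponent of \eqref{eq:time} is large, and a practical
algorithm for $c_{ij}=s_i+a_iw_j$ would be of interest. Our analysis also
uses a single threshold between large and small jobs, so it does not cover
machines of different speeds.

\end{document}
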